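# Characterizing the Information Retained by Gibbs and ERM Classifiers up to Universal Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-theoretic generalization bounds measure what a hypothesis reveals about either the whole training set or one sample. For general algorithms, the first quantity can be of order $n$ while the second is zero. We prove that no such gap exists for the Gibbs algorithm with the zero-one loss. Up to constant factors, its conditional mutual information equals the sum of the Hellinger informations of the individual samples. Both also equal the smallest cost of describing the hypothesis when exceptions are allowed. This holds for every hypothesis class, prior, sample size and temperature, including empirical risk minimization (ERM). The constants depend only on a non-degeneracy parameter, which can be removed at the price of one explicit additive term. No logarithmic factor is lost, whereas one is unavoidable for real-valued losses. As applications, we obtain sample-wise bounds on the squared generalization gap and a converse to the level-one inequality for Voronoi partitions of the Hamming cube.

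## 1. Introduction

A learning algorithm generalizes if its output carries little information about its data. This principle has produced a hierarchy of bounds. At the top are the mutual information (Xu & Raginsky, 2017) and the conditional mutual information, or CMI (Steinke & Zakynthinou, 2020), which involve the entire training set. Below them are quantities that involve one sample at a time (Bu et al., 2020; Haghifam et al., 2020; Zhou et al., 2022).

Whole-sample information measures memorization and controls the fluctuations of the generalization gap. Individual sample information is a simpler object, but in general it controls only the mean of the gap (Harutyunyan et al., 2022). For the Gibbs algorithm, Aminian et al. (2021) showed that the generalization error determines the *sum* of the mutual and lautum informations. That sum can exceed the mutual information by a factor of order $\sqrt n$, so the identity leaves open how much the algorithm retains. This paper determines that amount for classification and shows that the hierarchy collapses.

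### 1.1 Problem Formulation

Let $S=(Z_1,\dots,Z_n)$ consist of independent samples $Z_i\sim P_i$. All spaces are Polish, and the loss $\ell:\mathcal W\times\mathcal Z\to\{0,1\}$ is Borel. This covers classification with any number of labels. Write $H(w,s)=\sum_i\ell(w,z_i)$. The *Gibbs classifier* with prior probability $\pi$ and inverse temperature $\alpha$ is
$$P_{W|S=s}(dw)\propto e^{-\beta H(w,s)}\,\pi(dw),\qquad \beta=\alpha/n .$$
Put $b=\min\{\beta,1\}$. Let $W^{-i}$ be the output when $Z_i$ is deleted and $\pi,\beta$ are unchanged.

We allow $\alpha=\infty$. This means any algorithm that, on every data set, is the total variation limit of one sequence of Gibbs classifiers with $\alpha\to\infty$. The priors may vary along the sequence.

Let $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, which is at most $D(P\|Q)$. We compare three quantities.

**Individual sample information.** Define
$$J=\sum_{i=1}^n h^2(P_{W,Z_i},P_W\otimes P_i).$$
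It measures how well one can distinguish a training point from a fresh point after seeing $W$.

**Conditional mutual information.** Draw pairs $\tilde Z_i=(\tilde Z_{i,0},\tilde Z_{i,1})\sim P_i\otimes P_i$ and uniform bits $B_i$, all independently, and train on $Z_i=\tilde Z_{i,B_i}$. Then $\mathrm{CMI}=I(W;B|\tilde Z)$.

**Compression size.** A *description* is a random variable $U$ generated from $W$ alone. With $\Delta_i=\ell(W,\tilde Z_{i,1})-\ell(W,\tilde Z_{i,0})$, define
$$K=\inf_{U,f}\Big\{I(W;U)+b^2\sum_{i=1}^n\mathbb P\big(\Delta_i\ne f_i(U,\tilde Z_i)\big)\Big\},$$
where each $f_i$ takes values in $\{-1,0,1\}$. Thus $K$ charges for the information in a description and for the pairs on which it predicts wrongly. The description may be tailored to the data distribution.

We also need the sensitivity of the output law to the sample size,
$$A=\sum_{i=1}^n h^2(P_{W^{-i}},P_W).$$
Call the problem *$\eta$-nondegenerate* if, for each $i$, at least one of the following holds:

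- **(a)** Every hypothesis has risk in $[\eta,1-\eta]$ under $P_i$.
- **(b)** All hypotheses have the same loss on a set of $P_i$-measure at least $\eta$.

Condition (a) holds in binary classification with Bayes error at least $\eta$. Condition (b) holds in *every* problem if each sample is discarded with probability $\eta$, since a discarded sample is a symbol of zero loss.

Logarithms are natural. The letters $C,c$ denote positive universal constants whose values may change, and $\asymp$ denotes equality up to such constants.

### 1.2 Contributions

Our main result (Theorem 1) is that every Gibbs classifier, at every temperature, satisfies
$$\mathrm{CMI}+A\;\asymp\;J+A\;\asymp\;K+A .$$
In an $\eta$-nondegenerate problem $A\le J/\eta$, so $\mathrm{CMI}$, $J$ and $K$ agree within a factor $C/\eta$. When $\alpha\le n$, so do $I(W;S)$ and $\sum_iI(W;Z_i)$.

Memorization, exposure to membership inference and incompressibility are therefore equivalent for these learners, on each individual problem. We use this to compute all three for halfspaces and to prove a sample-wise generalization bound that is false for general algorithms.

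### 1.3 Motivations for Gibbs Classifiers

**Empirical risk minimization.** The case $\alpha=\infty$ includes sampling from the prior restricted to the essential minimizers of $H$. It also includes minimizing $H(w,S)+\mathrm{pen}(w)$ over a finite class $\{w_1,w_2,\dots\}$, with ties broken by index. For the latter, take $\pi(w_j)\propto \exp(-\beta\,\mathrm{pen}(w_j)-j\sqrt\beta)$.

**Bayesian classification.** If the model assumes that binary labels are flipped with probability $q<1/2$, its posterior is the Gibbs classifier with $\beta=\log\frac{1-q}{q}$. Here $\alpha$ is proportional to $n$, and the class may be arbitrarily over-parameterized.

**Privacy auditing.** A membership attack examines one candidate record at a time. Theorem 1 shows that for Gibbs classifiers, single records already expose a constant fraction of the CMI.

### 1.4 Other Related Works

**Individual samples and the Gibbs algorithm.** The closest result is that of Zhu & Bu (2024). For a fixed problem with bounded loss and *fixed* $\alpha$, they prove $I_{\mathrm{SKL}}(W;S)\sim\sum_iI_{\mathrm{SKL}}(W;Z_i)$ as $n\to\infty$, where $I_{\mathrm{SKL}}$ is mutual plus lautum information. In that regime all these informations tend to zero. Our result is non-asymptotic and includes Bayesian and zero temperatures, where the equivalence for $I_{\mathrm{SKL}}$ can fail (Remark 2).

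**Compression and memorization.** Steinke & Zakynthinou (2020) show that sample compression schemes of size $k$ have CMI of order at most $k\log n$. Sefidgaran et al. (2022) derive generalization bounds from lossy compression, and Wang & Mao (2023) derive them from the loss differences $\Delta_i$. These are sufficient conditions, while Theorem 1 also gives a converse. Attias et al. (2024) prove CMI lower bounds and construct tracing attacks for particular convex problems.

**Techniques.** Liu (2026) and Liu & Zadik (2026) fix the law of a random index and characterize the *value* of a transport problem by a rate-distortion integral. We borrow that viewpoint, but study the *information* in the optimal coupling. We also use successive refinement as in chaining (Asadi et al., 2018), the sequential coupling of Marton (1996), and the tensorization of hypercontractivity (Bonami, 1970). Lemma 5 is an entropic version of the random restriction argument of Lovett et al. (2020).

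## 2. Information Retained by Gibbs Classifiers

**Theorem 1.** *There is a universal constant $C$ such that every Gibbs classifier with $\alpha\in(0,\infty]$ satisfies*
$$\tfrac14J\le\sum_{i=1}^nI(W;B_i|\tilde Z_i)\le \mathrm{CMI}\le CK,\qquad K\le C(J+A).\tag{1}$$
*If $\alpha\le n$, then also*
$$J\le\sum_{i=1}^nI(W;Z_i)\le I(W;S)\le CK.\tag{2}$$
*If the problem is $\eta$-nondegenerate, then $A\le J/\eta$.*

**Sketch of Proof.** The main step is $K\le C(J+A)$. We describe $W$ by synthetic data sets drawn from Gibbs couplings at geometrically increasing inverse temperatures. If one refinement carries much information, then the unresolved part of $W$ can overfit fresh data. The Gibbs algorithm is an optimal coupling, so it should overfit the real data as well, and this is visible in individual samples.

The difficulty is that the real samples are dependent given the current description. We transport fresh data to the real data and split the transport error in two.

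- At points whose loss is still uncertain, we use monotonicity. Adding a point that $w$ classifies correctly can only make $w$ more likely. Influences therefore cannot cancel, and individual sample information bounds them.
- At the other points, we add noise before transporting. Hypercontractivity then makes the error a small fraction of the information being bounded.

At each point the errors form a geometric series over the temperatures, so no logarithm is lost. The full proof is in Appendix A. ∎

### 2.1 General Properties

By (1), every quantity between $\sum_iI(W;B_i|\tilde Z_i)$ and the CMI has the same order in a nondegenerate problem. An example is $\sum_iI(W;B_i|\tilde Z)$.

Information is also spread evenly over subsets of the data. For i.i.d. samples, $I(W;Z_1,\dots,Z_k)/k$ is nondecreasing in $k$. Hence (2) gives the following.

**Corollary 1.** *For i.i.d. samples, an $\eta$-nondegenerate problem, $\alpha\le n$ and $1\le k\le n$,*
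$$c\eta\,\frac kn\, I(W;S)\le I(W;Z_1,\dots,Z_k)\le\frac kn\, I(W;S).$$

The next consequence is purely combinatorial. It is proved in Appendix C.

**Corollary 2.** *Let $X$ be uniform on $\{\pm1\}^n$ and let $\mathcal W\subseteq\{\pm1\}^n$ be any nonempty code. Let $W\in\mathcal W$ minimize the Hamming distance to $X$ plus an arbitrary penalty $\mathrm{pen}(w)$, with ties broken in a fixed order. Then the Shannon entropy of $W$ satisfies*
$$\tfrac12\,\mathbb E\big\|\mathbb E[X|W]\big\|_2^2\le \mathrm{Ent}(W)\le C\,\mathbb E\big\|\mathbb E[X|W]\big\|_2^2 .$$

The left inequality holds for every partition and is an averaged level-one inequality. The right one says that it is tight for every Voronoi partition. Tightness for a single halfspace is due to Gotsman & Linial (1994) in the balanced case and to Keller & Klein (2019) in general. Those results allow arbitrary coordinate weights. Corollary 2 has unit weights but any number of cells.

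### 2.2 Example: Halfspaces

Let the inputs be uniform on the unit sphere of $\mathbb R^d$, with $d\ge2$, and let the labels be independent fair signs. Take homogeneous halfspaces with the uniform prior. The joint law of $W$ and $S$ is complicated, but $P_W$ is uniform by symmetry. This is enough to evaluate the quantities in Theorem 1 (Appendix B). For all $n$, $d$ and $\alpha$, including the limit $\alpha\to\infty$,
$$\mathrm{CMI}\asymp n\,I(W;B_1|\tilde Z_1)\asymp K\asymp d\log\Big(1+\frac{b^2n}{d}\Big).\tag{3}$$
For ERM with $n\ge2d$, even the bound based on $I(W;B_1|\tilde Z_1)$ therefore has order $\sqrt{d\log(n/d)/n}$. The true generalization error is $O(\sqrt{d/n})$.

## 3. Sample-Wise Bound on the Squared Generalization Gap

For i.i.d. samples and any evaluation loss $\ell':\mathcal W\times\mathcal Z\to[0,1]$, let $\mathrm{gap}_{\ell'}(W,S)$ be the population risk of $W$ minus its empirical risk. The loss $\ell'$ need not be related to the training loss.

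**Theorem 2** (proved in Appendix C). *For i.i.d. samples, an $\eta$-nondegenerate problem and any $\alpha\in(0,\infty]$, the Gibbs classifier satisfies*
$$\mathbb E\big[\mathrm{gap}_{\ell'}(W,S)^2\big]\le\frac C\eta\, I(W;B_1|\tilde Z_1)+\frac2n\le\frac C\eta\, I(W;Z_1)+\frac2n .$$

**Remark 1 (Previous results).** Harutyunyan et al. (2022) construct an algorithm with a zero-one loss, $I(W;Z_i)=0$, and a gap of at least $1/4$ with probability at least $1/2$. They suggest that sample-wise bounds might still exist for specific algorithms. Theorem 2 confirms this for Gibbs and ERM classifiers. By comparison, combining Aminian et al. (2021) with Bu et al. (2020) gives $I(W;S)\le\alpha\sqrt{I(W;Z_1)/2}$. At $\alpha=n$ this yields $\sqrt{I(W;Z_1)}$ in place of $I(W;Z_1)$, and at $\alpha=\infty$ it yields nothing.

**Remark 2 (Limits of Theorem 1).** Let the $Z_i$ be fair signs, $\ell(w,z)=(1-wz)/2$ and $\alpha=n$. Appendix B verifies two facts.

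1. With $\mathcal W=[-1,1]$ and a suitable prior, $\sum_iI(W;Z_i)\le1$ while $I(W;S)\ge c\log n-C$. The equivalence therefore fails for losses with values in $[0,1]$.
2. With $\mathcal W=\{\pm1\}$ and the uniform prior, $\sum_iI_{\mathrm{SKL}}(W;Z_i)\le C$ while $I_{\mathrm{SKL}}(W;S)\asymp\sqrt n$. It therefore fails for symmetrized KL information.

## 4. Conclusion

For nondegenerate Gibbs and ERM classifiers, the CMI, the individual sample information and the compression size agree up to constants. We have not optimized these constants, and the proof makes them large. We do not know whether the term $A$ is needed in degenerate problems. It is also open whether the theorem extends to losses with a fixed number of values greater than two.

## Appendix A. Proof of Theorem 1

We assume $\alpha<\infty$ until the end of Section A.4. We regard the $n$ samples as lying in disjoint copies of $\mathcal Z$ and put $\lambda=P_1+\dots+P_n$. A point $z$ thus determines its index $i$.

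### A.1 Preliminaries

For a coupling $Q$ of a law $\xi$ on hypotheses and a law $\nu$ on data sets, let $I(Q)$ be its mutual information. Define its *gain* as
$$G(Q)=\mathbb E_{\xi\otimes\nu}H-\mathbb E_QH .$$

A *Gibbs coupling at level $t$* is a coupling $Q_t$ with density $\exp(-tH(w,s)+f(w)+g(s))$ with respect to $\xi\otimes\nu$, where $f$ and $g$ are bounded. Since $H$ is bounded and Borel, such a coupling exists for all $\xi,\nu$ and $t>0$, and it is the limit of the Sinkhorn iterates (Di Marino & Gerolin, 2019, Theorems 2.8 and 3.1). In particular, it depends measurably on any parameter in the marginals.

**Lemma 1.** *We have $I(Q_t)\le I_{\mathrm{SKL}}(Q_t)=tG(Q_t)$. Every coupling $Q$ with the same marginals satisfies $G(Q)\le G(Q_t)+I(Q)/t$.*

*Proof.* The identity is Theorem 1 of Aminian et al. (2021), which allows dependent samples. For the last claim,
$$0\le D(Q\|Q_t)=I(Q)-I(Q_t)-t\big(G(Q)-G(Q_t)\big).\qquad∎$$

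For a description $U$, define the *residual* $u$ and its size $v(U)$ by
$$u(z)=\bar\ell(W,z)-\mathbb E[\bar\ell(W,z)|U],\qquad v(U)=\mathbb E\int u^2\,d\lambda,$$
where $\bar\ell(w,z)=\ell(w,z)-\int\ell(w,\cdot)\,dP_i$. Then $|u|\le2$ and $\int u\,dP_i=0$.

A subscript $0$ will denote the law under which $\tilde Z_i$ is independent of $(W,U)$. Under this law,
$$u(\tilde Z_{i,1})-u(\tilde Z_{i,0})=\Delta_i-\mathbb E_0[\Delta_i|U,\tilde Z_i].$$
An integer-valued variable $\Delta$ with an independent copy $\Delta'$ satisfies $\mathbb E|\Delta-\mathbb E\Delta|\le\mathbb E|\Delta-\Delta'|\le2\operatorname{Var}\Delta$. Together with Jensen's inequality, this gives
$$v(U)=\frac12\sum_i\mathbb E_0\operatorname{Var}_0(\Delta_i|U,\tilde Z_i),\qquad \mathbb E\int|u|\,d\lambda\le4v(U).\tag{4}$$

Suppose that $(W^*,U)$ has the law of $(W,U)$, and let $u^*$ be the residual of $W^*$. For any random data set $S^*$, the gain of $(W^*,S^*)$ conditional on $U$ has mean
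$$-\mathbb E\sum_iu^*(S_i^*).\tag{5}$$

**Lemma 2.** *If $(W,Y)$ is a Gibbs coupling at level $t\le1$ with $Y\sim P_S$ and gain $G$, then $t\,v(Y)\le e^2G$.*

*Proof.* Let $Y^{(i)}$ be $Y$ with $Y_i$ replaced by an independent copy $Y_i'$. Expanding the log-density ratios gives
$$tG=\frac12\sum_i\mathbb E\,D_{\mathrm{SKL}}(P_{W|Y}\|P_{W|Y^{(i)}}),$$
where $D_{\mathrm{SKL}}$ is the sum of the two KL divergences. The $i$th divergence equals
$$t^2\int_0^1\operatorname{Var}_\tau\big(\ell(\cdot,Y_i)-\ell(\cdot,Y_i')\big)\,d\tau,$$
with variances taken along the exponential interpolation between the two posteriors. Each interpolating law has density at least $e^{-2}$ with respect to the posterior in which $Y_i$ is replaced by a third independent copy. Each variance is therefore at least $e^{-2}$ times the variance under that posterior. Now apply the identity in (4). ∎

Let $\theta=1/3$. Let $T_\theta$ be the Markov operator that keeps each coordinate with probability $\theta$ and otherwise resamples it from $P_i$.

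**Lemma 3.** *Let $F\ge0$ be a bounded function of a data set that changes by a factor at most $e^2$ when one coordinate changes. Then $\|T_\theta F\|_2\le\|F\|_{3/2}$ under $P_S$.*

*Proof.* For one coordinate, normalize $\mathbb EF=1$, so that $F\le e^2$. On $(0,e^2]$ the function $a^{3/2}$ has second derivative at least $3/(4e)$. Hence
$$\|F\|_{3/2}^2\ge\Big(1+\frac{3}{8e}\operatorname{Var}F\Big)^{4/3}\ge1+\frac{\operatorname{Var}F}{2e}\ge1+\theta^2\operatorname{Var}F=\|T_\theta F\|_2^2 .$$
The hypothesis on $F$ is preserved by fixing coordinates and by averaging over them. Apply the one-coordinate inequality in the first coordinate, exchange the two norms by Minkowski's inequality, and use induction on the remaining coordinates. ∎

Let $\mu=P_W$. Let $p(w|s)$ and $p^{-i}(w|s)$ be the densities with respect to $\mu$ of the posteriors with and without sample $i$. Write $s^{i\to z}$ for $s$ with its $i$th entry replaced by $z$. With expectations over $S\sim P_S$, define
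$$r(w,z)=\mathbb E\,p(w|S^{i\to z}),\qquad c_i(w)=\mathbb E\,p^{-i}(w|S).$$
Then $J=\mathbb E\int(\sqrt{r(W,z)}-1)^2d\lambda$ and $A=\sum_i\mathbb E(\sqrt{c_i(W)}-1)^2$. Put
$$\Gamma(w,z)=|r(w,z)-c_i(w)|+\int|r(w,\cdot)-c_i(w)|\,dP_i .$$
We also use the convex increasing function $\psi(a)=a^2/(1+a)$ on $[0,\infty)$. It satisfies
$$\min\{a^2,a\}\le2\psi(a),\qquad\psi(4a)\le16\psi(a),\qquad\psi(|a-1|)\le4(\sqrt a-1)^2.\tag{6}$$

**Lemma 4 (No cancellation).**

1. *$\mathbb E\,|p(w|S^{i\to z})-p(w|S)|\le\Gamma(w,z)$. In particular, $|r-1|\le\Gamma$.*
2. *$\mathbb E\int\psi(\Gamma(W,z))\,d\lambda\le C(J+A)$.*
3. *In an $\eta$-nondegenerate problem, $A\le J/\eta$.*

*Proof.* The ratio $p(w|s^{i\to z})/p^{-i}(w|s)$ equals $e^{-\beta\ell(w,z)}$ divided by an average of $e^{-\beta\ell(\cdot,z)}$. Whatever $s$ is, this ratio is at least $1$ if $\ell(w,z)=0$ and at most $1$ if $\ell(w,z)=1$. Therefore
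$$\mathbb E\,|p(w|S^{i\to z})-p^{-i}(w|S)|=|r(w,z)-c_i(w)| .$$
Claim 1 follows from the triangle inequality.

Claim 2 follows from $\Gamma\le|r-1|+\int|r-1|\,dP_i+2|c_i-1|$, convexity of $\psi$ and (6).

For claim 3, either nondegeneracy condition implies that both $\{z:r\ge c_i\}$ and $\{z:r\le c_i\}$ have $P_i$-measure at least $\eta$. On one of these sets, $(\sqrt r-1)^2\ge(\sqrt{c_i}-1)^2$. ∎

### A.2 Proof that $K\le C(J+A)$

Fix small constants $\kappa\le\theta/2$ and $\delta\le1$, to be chosen in Step 4.

**Step 1: a chain of descriptions.** Fix an integer $m$ and let $t_k=2^{k-m}\kappa b$ for $0\le k\le m$. Let $U_0$ be constant. Given $U_k$, generate a data set $Y_k$ from $W$ so that $(W,Y_k)$ is conditionally the Gibbs coupling of $P_{W|U_k}$ and $P_S$ at level $t_k$. Put $U_{k+1}=(U_k,Y_k)$.

Let $g_k$ be the mean gain of this coupling, and let $R=\sum_{k=0}^m t_kg_k$, which is finite. Apply Lemmas 1 and 2 conditionally on each $U_k$. With the chain rule and $v(U_0)\le n$, they give
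$$I(W;U_{m+1})\le R,\qquad \kappa^2b^2v(U_{m+1})\le e^2R,\qquad\sum_{k=0}^mt_k^2v(U_k)\le4e^2R+nt_0^2.\tag{7}$$
It remains to bound $R$.

**Step 2: a competing coupling.** Fix $k$, and write $U,t,g,v$ for $U_k,t_k,g_k,v(U_k)$. Let $q^k(z)$ be the density with respect to $P_i$ of $Z_i$ given $(U,Z_1,\dots,Z_{i-1})$. Conditionally on $U$, make the following construction.

1. Draw $(W^*,Y)$ with the conditional law of $(W,Y_k)$.
2. Obtain $X$ from $Y$ by applying the noise $T_\theta$. Both $X$ and $Y$ have law $P_S$ and are independent of $U$.
3. Build $S^*$ one coordinate at a time, evaluating $q^k$ at the past $S^*_{<i}$. Accept $S_i^*=X_i$ with probability $\min\{1,q^k(X_i)\}$. On rejection, draw $S_i^*$ from the law proportional to $(q^k-1)_+P_i$.

Then $(U,S^*)$ has the law of $(U,S)$. By data processing and Lemma 1, $I(W^*;S^*|U)\le tg$.

Given $U$, the true pair $(W,S)$ is a Gibbs coupling at level $\beta$ of its own conditional marginals. By (5), its mean gain is
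$$G_U=-\mathbb E\int u(z)\,\big(r(W,z)-1\big)\,d\lambda .\tag{8}$$
Since $u^*$ is centered, $-\mathbb E\sum_iu^*(X_i)=\theta g$. Define
$$\mathrm{Err}=\sum_i\mathbb E\,|u^*(S_i^*)-u^*(X_i)| .$$
The mean gain of $(W^*,S^*)$ is at least $\theta g-\mathrm{Err}$. By Lemma 1 it is at most $G_U+tg/\beta$. Since $t/\beta\le\kappa\le\theta/2$, Lemma 4 yields
$$\frac\theta2\,g\le\mathbb E\int|u(z)|\,\Gamma(W,z)\,d\lambda+\mathrm{Err}.\tag{9}$$

**Step 3: the transport error.** For fixed $z$, define
$$y(z)=\mathbb E\big[|u^*(z)|\,\big|\,U,X\big],\qquad x(z)=\mathbb E[y(z)|U],\qquad\chi(z)=|q^k(z)-1| .$$
Then $x$ and $y$ take values in $[0,2]$, and $\mathbb E\int x\,d\lambda\le4v$ by (4).

Given $U$, we have $y(z)=T_\theta F(X)$, where $F(Y)=\mathbb E[|u^*(z)|\,|\,U,Y]$. Because $t\le1$, the function $F$ changes by a factor at most $e^2$ when one coordinate changes, and so does $T_\theta F$. Lemma 3 and $F\le2$ give $\mathbb E[y^2|U]\le2x^{4/3}$. By Cauchy–Schwarz,
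$$\mathbb E[y^{3/2}|U]\le\sqrt2\,x^{7/6}.\tag{10}$$

The variables $W^*$ and $S^*$ are independent given $(U,X)$. So the $i$th term of $\mathrm{Err}$ is at most
$$\mathbb E\big[(y(S_i^*)+y(X_i))\,\mathbf 1\{\text{rejection at step }i\}\big].$$
In the argument $X$ of $T_\theta F$, replace $X_i$ by a fresh copy. This costs a factor at most $e^2$, and makes the function $y$ independent of $X_i$. Integrating over step $i$ then gives
$$\int y\,(q^k-1)_+\,dP_i+\int y\,(1-q^k)_+\,dP_i=\int y\chi\,dP_i .$$
The replacement does not change the joint law of $(U,X,S^*_{<i})$. Hence
$$\mathrm{Err}\le e^2\,\mathbb E\int y\chi\,d\lambda.\tag{11}$$

*Points with $x(z)\ge\delta$.* The law of $S$ given $U$ has density $\int p(w|s)\,P_{W|U}(dw)$ with respect to $P_S$. Write $q^k$ as a ratio of consecutive marginals of this density. The denominator cancels when we average over the past, so Jensen's inequality and Lemma 4 give
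$$\mathbb E[\chi(z)|U]\le\mathbb E[\Gamma(W,z)|U].$$
At these points $y\le2x/\delta$, and $x$ is a function of $U$. Their contribution to (11), together with the first term on the right of (9), is therefore at most $\mathbb E\int\varphi\,\Gamma\,d\lambda$, where
$$\varphi=|u|+2e^2x/\delta,\qquad 0\le\varphi\le C/\delta,\qquad\mathbb E\int\varphi\,d\lambda\le Cv/\delta .$$
Using $\Gamma\le\delta^2t+(\Gamma-\delta^2t)_+$, we obtain
$$t\,\mathbb E\int\varphi\,\Gamma\,d\lambda\le C\delta t^2v+\frac C\delta\,\mathbb E\int t\,(\Gamma-\delta^2t)_+\,d\lambda.\tag{12}$$

*Points with $x(z)<\delta$.* For $a\ge0$, define
$$\Phi_t(a)=\sup_{0\le \zeta\le2}\big(t\zeta a-t^2\zeta^{3/2}/\kappa\big).$$
This function is nonnegative, convex and nondecreasing. The bracket is positive only if $\sqrt\zeta<\kappa a/t$. Therefore
$$\Phi_t(a)\le\min\{\kappa^2a^3/t,\;2ta\}.\tag{13}$$
By the definition of $\Phi_t$ and (10),
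$$t\,\mathbb E\int_{\{x<\delta\}}y\chi\,d\lambda\le\frac{C\delta^{1/6}}\kappa\,t^2v+\mathbb E\int\Phi_t(\chi)\,d\lambda.\tag{14}$$
The last expectation depends only on the law of $(U,S^*)$, so it can be evaluated on the true data. There, $q^k(z)=\mathbb E[q^{m+1}(z)|U_k,Z_{<i}]$, where $q^{m+1}$ is defined in the same way from $U_{m+1}$. By Jensen's inequality, we may replace $\chi$ in that term by $\chi_*=|q^{m+1}-1|$, which does not depend on $k$.

**Step 4: summing over the temperatures.** The $t_k$ double at each step and are at most $\kappa$. So for every $a\ge0$,
$$\sum_kt_k(a-\delta^2t_k)_+\le\frac2{\delta^2}\min\{a^2,a\},\qquad\sum_k\Phi_{t_k}(a)\le6\kappa\min\{a^2,a\}.$$
For the second sum, splitting (13) at $t=\kappa a$ gives the bound $6\kappa a^2$, and using $2ta$ throughout gives $4\kappa a$.

By (6), the inequality $h^2\le D$, the chain rule and (7),
$$\mathbb E\int\psi(\chi_*)\,d\lambda\le4I(S;U_{m+1})\le4R .$$
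Multiply (9) by $t_k$, insert (11), (12) and (14), and sum over $k$. With (7) and Lemma 4, this gives
$$\frac\theta2R\le\frac{C\delta^{1/6}}\kappa\,(R+nt_0^2)+C\kappa R+\frac C{\delta^3}(J+A),$$
where $C$ depends on neither $\kappa$ nor $\delta$. Choose $\kappa$ so that $C\kappa\le\theta/8$. Then choose $\delta$ so that $C\delta^{1/6}/\kappa\le\theta/8$. Rearranging,
$$R\le C(J+A)+nt_0^2.\tag{15}$$

**Step 5: the predictor.** Take $U=U_{m+1}$, and let $f_i$ be a nearest integer to $\mathbb E_0[\Delta_i|U,\tilde Z_i]$. Chebyshev's inequality and (4) give $\sum_i\mathbb P_0(\Delta_i\ne f_i)\le8v(U)$.

Any two laws and any event $E$ satisfy
$$P(E)\le2Q(E)+2h^2(P,Q).\tag{16}$$
By data processing, the true law of $(W,U,\tilde Z_i)$ and its law under $\mathbb P_0$ have $h^2$ at most the $i$th term of $J$. Hence $\sum_i\mathbb P(\Delta_i\ne f_i)\le16v(U)+2J$.

Now (7) and (15) give $K\le C(J+A+nt_0^2)$. Let $m\to\infty$, so that $t_0\to0$. ∎

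### A.3 Upper Bounds in Terms of $K$

**Lemma 5.** *For any description $U$ and predictors $f_i$, let $\mathcal E=\{i:\Delta_i\ne f_i(U,\tilde Z_i)\}$. Then*
$$\mathrm{CMI}\le2I(W;U)+(4\log2)\,\mathbb E|\mathcal E| .$$

*Proof.* Given $(U,\tilde Z)$, the set $\mathcal E=\mathcal E(w)$ is a function of the hypothesis. Given also $B$, the law of $W$ is proportional to a measure that does not depend on $B$, multiplied by
$$\exp\Big(-\beta\sum_{i\in\mathcal E(w)}(\Delta_i-f_i)B_i\Big).$$
Indeed, the omitted factor $\exp(-\beta\sum_if_iB_i)$ does not depend on $w$.

Let $M$ be an independent uniform subset of $\{1,\dots,n\}$, and put $M^+=M\cup\mathcal E(W)$. Let $Q$ be the law above conditioned on $\{w:\mathcal E(w)\subseteq M^+\}$. Then $Q$ is a function of $(U,\tilde Z,M^+,B_{M^+})$. Its density at $W$ is at least the unconditioned density. By the variational lower bound on mutual information,
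$$I(W;B|U,\tilde Z)\le\mathbb E\log\frac{dQ}{dP_{W|U,\tilde Z}}(W)\le I(W;M^+,B_{M^+}|U,\tilde Z).$$

Bound the right side by the mean divergence of the law of $(M^+,B_{M^+})$, given $(W,U,\tilde Z)$, from the law of a uniform subset carrying uniform bits. There are three contributions.

- The set $M^+$ contributes $|\mathcal E|\log2$.
- The bits in $M$ contribute on average at most half the divergence of all the bits, by Shearer's inequality. This is $\mathrm{CMI}/2$.
- The remaining bits contribute at most $|\mathcal E|\log2$.

Since $I(U;B|\tilde Z)\le I(W;U)$, the chain rule gives
$$\mathrm{CMI}\le I(W;U)+(2\log2)\,\mathbb E|\mathcal E|+\tfrac12\mathrm{CMI}.$$
The CMI is at most $n\log 2$, so we may rearrange. ∎

For $\beta\ge1$, Lemma 5 gives $\mathrm{CMI}\le3K$.

Now let $\beta\le1$, so that $e^{-2}\le r\le e^2$. Independence of the samples gives $J\le\sum_iI(W;Z_i)\le I(W;S)$, and $I(W;S)$ is finite. For any description $U$, Lemma 1, (8) and Cauchy–Schwarz give
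$$I(W;S)\le I(W;U)+\beta G_U\le I(W;U)+4\beta\sqrt{v(U)\,I(W;S)}.$$
Thus $I(W;S)\le2I(W;U)+16\beta^2v(U)$. For any predictors, (4) and $r\ge e^{-2}$ give
$$v(U)\le2\sum_i\mathbb P_0(\Delta_i\ne f_i)\le2e^2\,\mathbb E|\mathcal E| .$$
Hence $\mathrm{CMI}\le I(W;S)\le CK$. This also completes (2).

### A.4 The Lower Bound and Zero Temperature

Given $B_i=j$, the pair $(W,\tilde Z_i)$ has density $r_j=r(W,\tilde Z_{i,j})$ with respect to $\mathbb P_0$. Pinsker's inequality for the bit $B_i$ gives
$$I(W;B_i|\tilde Z_i)\ge\frac14\,\mathbb E_0\frac{(r_0-r_1)^2}{r_0+r_1}\ge\frac14\,\mathbb E_0(\sqrt{r_0}-\sqrt{r_1})^2=\frac12\,\mathbb E\big(1-a(W)^2\big),$$
where $a(w)=\int\sqrt{r(w,\cdot)}\,dP_i\le1$. The last expression is at least $\frac12\mathbb E(1-a(W))$, which is one quarter of the $i$th term of $J$. Independence of the bits gives $\sum_iI(W;B_i|\tilde Z_i)\le\mathrm{CMI}$. This proves Theorem 1 for $\alpha<\infty$.

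For $\alpha=\infty$, it suffices to check continuity in total variation. This is clear for $J$ and $A$. It also holds for the informations in (1), because $B$ takes finitely many values.

For $K$, consider two joint laws of $(W,S)$ at distance at most $\varepsilon\le1/2$, with marginals $\mu$ and $\mu'$. Given a description for the first, use it for the second with probability $\min\{1,d\mu/d\mu'\}(W)$, and otherwise output a dummy symbol. This increases $I(W;U)$ by at most the binary entropy of $\varepsilon$. It increases each error probability by at most $2\varepsilon$. So $K$ is continuous too. ∎

## Appendix B. Example Details

We use the standard bound $D(P\|Q)\ge P(E)\log(1/Q(E))-\log2$, valid for any event $E$.

### B.1 Halfspaces

Every hypothesis has risk $1/2$, so Theorem 1 applies with $\eta=1/2$. Put $s=b^2n/d$. By continuity we may assume $\alpha<\infty$.

*Lower bound.* Fix $U$ and predictors $f_i$. Let $W'$ be a conditionally independent copy of $W$ given $U$, and let $\varepsilon$ be the mean angle between $W$ and $W'$, divided by $\pi$. On a fresh pair, their loss differences disagree with probability at least $\varepsilon/2$. Hence $\mathbb P_0(\Delta_i\ne f_i)\ge\varepsilon/4$, and (16) gives
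$$n\varepsilon/4\le2\,\mathbb E|\mathcal E|+2J .$$
The angle is at most $2\pi\varepsilon$ with probability at least $1/2$. For independent uniform directions, this event has probability at most $(C\varepsilon)^{d-1}$. So there is a universal $\varepsilon_0$ such that
$$I(W;U)\ge I(W;W')\ge cd\log(1/\varepsilon)\qquad\text{whenever }\varepsilon\le\varepsilon_0 .$$
If $\varepsilon\le\varepsilon_0$, use $s\varepsilon+\log(1/\varepsilon)\ge\log(1+s)$. Otherwise, use $s\varepsilon\ge\varepsilon_0\log(1+s)$. In both cases $I(W;U)+b^2n\varepsilon\ge cd\log(1+s)$. Taking the infimum and using $J\le CK$ gives $K\ge cd\log(1+s)$.

*Upper bound.* There are three cases.

- If $s\le1$, a constant description gives $K\le b^2n=ds$.
- If $s>1$ and $\beta\le1$, let $U$ be the nearest point of a $(1/s)$-net of size at most $(Cs)^d$, and predict with that halfspace. Since $r\le e^2$, we get $K\le d\log(Cs)+Cd$.
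- If $s>1$ and $\beta>1$, the law of $B$ given $(W,\tilde Z)$ depends on $W$ only through $(\Delta_i)_i$. Sauer's lemma then gives $\mathrm{CMI}\le d\log(2en/d)$.

Together with Theorem 1, this proves (3).

### B.2 Remark 2

Let $\Sigma=\sum_iZ_i$. In both examples $W$ depends on $S$ only through $\Sigma$. So the $\chi^2$-information between $W$ and $Z_i$ is at most $\mathbb E(\Sigma/n)^2=1/n$. This gives $\sum_iI(W;Z_i)\le1$. Since $r\ge e^{-2}$, it also gives $\sum_iI_{\mathrm{SKL}}(W;Z_i)\le C$.

In the first example, take the prior density proportional to $\exp(-\sqrt n\,w^2/4)$. The posterior is $\mathcal N(\Sigma/\sqrt n,\,2/\sqrt n)$ truncated to $[-1,1]$. Consider the event
$$\big\{|\Sigma|\le\sqrt n/2,\ \ |W-\Sigma/\sqrt n|\le n^{-1/8}\big\}.$$
For large $n$, its probability is at least $1/3$ under $P_{W,S}$ and $O(n^{-1/8})$ under $P_W\otimes P_S$. Hence $I(W;S)\ge\frac1{24}\log n-C$.

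In the second example, Lemma 1 gives $I_{\mathrm{SKL}}(W;S)=\frac12\mathbb E[\Sigma\tanh(\Sigma/2)]\asymp\sqrt n$.

## Appendix C. Proofs of Theorem 2 and Corollary 2

**Theorem 2.** Let
$$V=\frac1n\sum_i\big(\ell'(W,\tilde Z_{i,1-B_i})-\ell'(W,\tilde Z_{i,B_i})\big).$$
Then $\mathrm{gap}_{\ell'}=\mathbb E[V|W,S]$. If $B$ is replaced by an independent copy, $V$ becomes conditionally sub-Gaussian with variance proxy $1/n$, and then $\mathbb Ee^{nV^2/3}\le\sqrt3$. As in Steinke & Zakynthinou (2020), the Donsker–Varadhan inequality gives
$$\mathbb E[\mathrm{gap}_{\ell'}^2]\le\mathbb EV^2\le\frac{3\,\mathrm{CMI}+2}{n}.$$
Theorem 1 gives $\mathrm{CMI}\le(C/\eta)\,n\,I(W;B_1|\tilde Z_1)$. Finally, $I(W;B_1|\tilde Z_1)\le I(W;B_1,\tilde Z_1)=I(W;Z_1)$. ∎

**Corollary 2.** The left inequality follows from $\mathrm{Ent}(W)=I(W;X)\ge\sum_iI(W;X_i)$ and Pinsker's inequality.

For the right one, take $Z_i=(i,X_i)$ and $\ell(w,(i,x))=\mathbf 1\{w_i\ne x\}$. This problem is $\frac12$-nondegenerate, and $W$ is a limit of Gibbs classifiers with $\beta\ge1$. All spaces are finite, so it suffices to bound $I(W;X)$ for those classifiers.

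The proof of Lemma 5 uses only that the bits are uniform and that $H$ is affine in them. It therefore also applies when each pair is fixed to $((i,-1),(i,+1))$, in which case it bounds $I(W;X)$. A random pair $\tilde Z_i$ takes this value with probability $1/4$, independently of $(W,U)$. Fixing the pairs thus multiplies the expected number of exceptions by at most four. Consequently,
$$I(W;X)\le12K\le CJ\le C\sum_i\mathbb E\big(\mathbb E[X_i|W]\big)^2,$$
where the last step uses that $h^2$ is at most the $\chi^2$-divergence. ∎
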